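# Function Layers and Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barlag, Holzapfel, Strieker, Virtema and Vollmer simulate constant-depth arithmetic circuits by graph neural networks. If activations are applied between layers, as is usual, their simulation requires circuits in *function-layer form*. We show that this requirement cannot be removed, and we determine its cost for decision tasks. The cost is polynomial for ReLU. For sign gates and $N$ inputs it is $2^{\Theta(N\log N)}$ in the worst case. For sigmoid and tanh no size suffices. Our method also gives tight bounds for $k$-hop shortest paths on $n$ vertices. Constant-depth circuits with $r$ layers of activation gates need size $n^{\Theta(k^{1/r})}$. In function-layer form with bounded activations they need size $n^{\Theta(k)}$, for any constant number of layers.

## 1 Introduction

The expressive power of graph neural networks (GNNs) is commonly measured against logics and Boolean circuits [2, 7]. Barlag et al. [3] measure it against arithmetic circuits over the reals. In their *circuit GNNs* (C-GNNs), each vertex updates its features with a constant-depth circuit. They give simulations in both directions between C-GNNs and the class $\mathrm{FAC}^0_{\mathbb R}[\mathcal A]$, in which the activation functions in $\mathcal A$ are additional gate types.

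Their simulation of an arbitrary circuit puts activation gates inside the node circuits [3, Theorem 3.12]. An ordinary network instead applies its activation to all features at the end of a layer. For such networks the simulation covers only circuits in function-layer form, where gates of equal depth have equal type [3, Theorem 3.17]. The conclusion of [3] singles out this restriction and asks whether the networks can also be simulated within it.

**Our motivation.** In function-layer form no value can bypass an activation layer. We want to know whether this is a convenience of the proof or a limitation of the networks.

A bounded activation $\sigma$ trivially prevents such a circuit from outputting $x+\sigma(x)$. This says nothing about classification, so we ask only for the correct sign. We also leave the graph that presents the input, and all real constants, to the simulator.

**Main Results.** We first answer the question of [3] positively (Theorem 3.5). We then determine the cost of putting an arbitrary circuit into function-layer form.

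| Activation | Cost for decision tasks with $N$ inputs | Theorem |
|---|---|---|
| ReLU, leaky ReLU, ELU, GELU, SiLU, softplus | polynomial | 3.6 |
| sign | $2^{\Theta(N\log N)}$ in the worst case | 3.11 |
| truncated ReLU | $2^{\Omega(N\log N)}$ in the worst case | 3.11 |
| sigmoid, tanh | no size or depth suffices | 3.12 |

Thus [3, Theorem 3.17] does not extend to all circuits for sigmoid or tanh, two of the three activations named there.

The same method determines the complexity of the $k$-hop distance, which $k$ rounds of Bellman–Ford message passing compute (Theorem 3.13). For every activation in the table, constant-depth circuits with $r$ activation layers need size $n^{\Theta(k^{1/r})}$, even for constant additive error. With bounded activations, function-layer circuits need size $n^{\Theta(k)}$ to compare the distance with a threshold. Up to a polynomial, they can do no better than to list all paths.

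The scope of the lower bounds is as follows.

- They are unconditional and allow multiplication gates of unbounded fan-in.
- They concern worst-case real inputs, which may be very large. Theorem 3.12(ii) and Remark 3.14 give versions on bounded domains.
- We claim no lower bound for Boolean inputs.

**Organization.** Section 2 fixes the circuits and activations. Section 3 treats the two directions of simulation and then shortest paths. Section 4 lists open cases. Statements marked † are proved in full in the appendix.

**Related Work.** The sequel [4] contains a non-simulation result for recurrent circuits, based on the growth of iterated exponentials. Kong et al. [8] show that plain Heaviside networks are limited by their first layer and that skip connections help. We use the same bottleneck. Mijoski and Karbevski [9] study the removal of a skip connection at equal width. Our simulators may have any width and may multiply freely.

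Safran [12] proves an exponential depth hierarchy for ReLU networks without multiplication gates. He removes one layer at a time by restricting to a region that avoids its hyperplanes, a principle going back to [13]. Lemma 3.9 follows this plan, for hypersurfaces of high degree and for smooth activations.

For shortest paths, the strongest earlier bound we know for our model is quasi-polynomial. It comes from the $n^{\Omega(\log n)}$ breakpoints of the distance along a line, due to Carstensen and to Mulmuley and Shah [11]. Gusfield's matching upper bound shows that this count cannot give more (see [6]). Chen et al. [5] prove near-optimal bounds for $k$-hop connectivity in Boolean AND/OR circuits. We borrow their use of series-parallel graphs and the standard recursion for the upper bound. Their lower bound does not apply to threshold or arithmetic gates.

## 2 Preliminaries

We use scalar circuits, which simulate the vector-valued circuits of [3] by Lemma A.1 there.

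**Definition 2.1.** Let $\mathcal A$ be a finite set of functions $\mathbb R\to\mathbb R$. A *circuit over $\mathcal A$* is a simple directed acyclic graph of inputs, real constants, addition and multiplication gates of unbounded fan-in, and unary *activation gates* labelled by $\mathcal A$. Some gates are outputs.

Its *size* is the number of gates, including inputs. Its *depth* is the length of a longest input–output path. The *level* of a gate is the largest number of activation gates on a path ending in it. The largest level is the *activation depth*. Families of polynomial size and constant depth define $\mathrm{FAC}^0_{\mathbb R}[\mathcal A]$.

We delete non-input gates that reach no output, and we replace gates that no input reaches by constants. We put $\mathrm{sign}(x)=1$ for $x>0$ and $\mathrm{sign}(x)=0$ otherwise.

**Definition 2.2.** A circuit $C$ *decides* a real function $F$ if $C(x)\ge1$ whenever $F(x)\ge1$, and $C(x)\le-1$ whenever $F(x)\le-1$.

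If $C$ approximates $F$ within $1/2$, then $2C$ decides $F$.

A function of $T$ is *negligible* if it is $O(T^{-j})$ for every $j$ as $T\to\infty$.

**Definition 2.3.** Polynomials $\sigma_+,\sigma_-$ are the *tails* of $\sigma$ if $\sigma(T)-\sigma_+(T)$ and $\sigma(-T)-\sigma_-(-T)$ are negligible. A finite set $\mathcal A$ is *admissible* if its members are locally bounded and have tails, some member has $\sigma_+\ne\sigma_-$, and one of the following holds:

- (a) all members are locally Lipschitz;
- (b) all members equal their tails outside a bounded interval.

We call $\mathcal A$ *bounded* if all its members are bounded. Their tails are then constants.

*Remark 2.4.* Case (a) covers every nonempty set of activations from the table that omits sign. Case (b) covers sign together with the three ReLU variants. We do not cover exp, arctan, or sign together with sigmoid.

**Definition 2.5.** Let $\kappa\ge1$ be the least positive integer bounding the degrees of the tails in $\mathcal A$. The *formal degree* is $1$ at inputs and $0$ at constants. An addition gate takes the maximum over its predecessors, and a multiplication gate takes the sum. An activation gate multiplies the degree by $\kappa$. Let $W(C)$ be the sum of the formal degrees of all gates.

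A circuit of size $s$ and depth $\Delta$ satisfies
$$W(C)\le(\kappa s)^{\Delta+1}.\tag{1}$$

## 3 Circuits with Function Layers

### 3.1 Model of Computation

**Definition 3.1** (cf. [3]). Layer $i$ of a *C-GNN* consists of a function $\sigma_i$ and a circuit family of polynomial size and constant depth. A vertex applies the circuit to its own feature vector and those of its neighbours. It then applies $\sigma_i$ to every coordinate. The circuit must be *tail-symmetric*, meaning that its value does not depend on the order of the neighbours.

The network is *inner* if the circuits are over $\mathcal A$ and all $\sigma_i=\mathrm{id}$. It is *outer* if the circuits have no activation gates and $\sigma_i\in\mathcal A\cup\{\mathrm{id}\}$.

In [3] these are the $(t\mathrm{FAC}^0[\mathcal A],\{\mathrm{id}\})$-GNNs and the $(t\mathrm{FAC}^0,\mathcal A\cup\{\mathrm{id}\})$-GNNs.

**Definition 3.2.** A circuit is in *function-layer form* [3] if all input–output paths have equal length, every internal gate has one successor, and gates at equal distance from the inputs have equal type. The corresponding class is $f\mathrm{FAC}^0_{\mathbb R}[\mathcal A]$. A circuit is *layered* if all input–output paths meet the same sequence of activation functions.

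**Lemma 3.3.** *Circuits in function-layer form are layered. A layered circuit of constant depth has an equivalent circuit in function-layer form, of constant depth and polynomially related size.*

*Proof.* The first claim is immediate. In a layered circuit, all paths from the inputs to a given gate meet equally many activation gates. The circuit therefore alternates between arithmetic stages and layers of one activation function. Pad each stage with unary addition and multiplication gates until its paths have equal length and the two types alternate. Then duplicate gates to obtain fan-out one. At constant depth this has polynomial cost. ∎

*Remark 3.4.* Fix any graph, and let each initial feature coordinate be an input variable or a constant. Unrolling an outer C-GNN with $L$ layers gives a layered circuit of activation depth at most $L$ and depth $O(L)$. Its size is polynomial in $L$, the number of vertices and the size of the node circuits. Our lower bounds therefore apply to outer C-GNNs for every such presentation of the input, including the one in [3].

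### 3.2 Simulating C-GNNs in function-layer form

**Theorem 3.5.** *For every $\mathcal A$, every outer C-GNN is simulated by an $f\mathrm{FAC}^0_{\mathbb R}[\mathcal A]$ family that receives the adjacency matrix and the features.*

*Proof.* By [3, Theorem 3.6], the part of each layer before the activation is computed from the matrix and the current features in $\mathrm{FAC}^0_{\mathbb R}$. It remains to carry the matrix through each $\sigma_i\neq\mathrm{id}$.

If $\sigma_i(a)\ne\sigma_i(b)$, send a matrix entry $\beta\in\{0,1\}$ as $\sigma_i(a+(b-a)\beta)$ and recover it by an affine map. If $\sigma_i$ is constant, discard the layers up to $i$ and start from constant features. The result is layered, so Lemma 3.3 applies. ∎

Circuits without activation gates are layered. Hence requiring the node circuits of an outer C-GNN to be in function-layer form, as also proposed in [3], does not change the model.

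### 3.3 Simulating arithmetic circuits in function-layer form

**Theorem 3.6.** *If $\mathcal A$ consists of functions among ReLU, leaky ReLU, ELU, GELU, SiLU and softplus, then $f\mathrm{FAC}^0_{\mathbb R}[\mathcal A]=\mathrm{FAC}^0_{\mathbb R}[\mathcal A]$.*

*Proof.* The first three functions satisfy $x=\sigma(x^2+x+1)-\sigma(x^2+1)$. The others satisfy $x=\sigma(x)-\sigma(-x)$. Evaluate the activation gates in phases, one for each level and each $\sigma\in\mathcal A$. In a phase for $\sigma$, pass the inputs and all other available values through the identity for $\sigma$. There are constantly many phases, and the result is layered. Apply Lemma 3.3. ∎

The lower bounds use functions whose zero set lies on no hypersurface of low degree.

**Definition 3.7.** A *block function with $M$ faces* is a function $B(z,u)=z+\varphi(u)$ on $\mathbb R\times\mathbb R^p$ with two properties. First, $\varphi(\lambda u)=\lambda\varphi(u)$ for $\lambda>0$. Second, there are $M$ distinct linear forms, each of which agrees with $\varphi$ on some nonempty open set.

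Let $B_1$ apply $B$ to consecutive blocks of $p+1$ coordinates. Its $r$-fold iterate is $B_r:\mathbb R^{t(p+1)^r}\to\mathbb R^t$.

**Lemma 3.8.** *For every nonzero polynomial $c$ of degree less than $M$ on $(\mathbb R^{p+1})^t$, there is a point $v$ with $B_1(v)=0$ and $c(v)\ne0$.*

*Proof.* Let $t=1$. A polynomial vanishing on the zero set of $B$ vanishes on a relatively open part of each of $M$ distinct hyperplanes $z+\ell(u)=0$. It is divisible by all $M$ linear forms, so it is zero or has degree at least $M$.

For $t>1$, expand $c$ in the variables of the last $t-1$ blocks. Choose the first block in the zero set of $B$ so that some coefficient stays nonzero, and use induction. ∎

For functions of $T$, write $f\approx g$ if $f-g$ is negligible. In case (b) of Definition 2.3, let $f\approx g$ mean instead that $f=g$ for all large $T$.

**Lemma 3.9†.** *Let $B$ have $M$ faces. Let $C$ be a circuit over an admissible set, with $t(p+1)^r$ inputs and $W(C)<M$. There is a polynomial map $X(T,\eta)$, where $\eta\in\mathbb R^t$, with the following properties.*

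1. *$B_r(X(T,\eta))=T\eta$ for $T>0$.*
2. *For every gate $g$ of level at most $r$ there is a polynomial $Q_g$ with $g(X(T,\eta))\approx Q_g(T,\eta)$ for each fixed $\eta$.*
3. *If such a gate applies a bounded activation, then $Q_g$ is constant.*

*Proof idea.* We move to infinity along a direction on which all blocks vanish. By Lemma 3.8 we can choose it so that every nonconstant argument of a level-one activation diverges. These gates then behave like their tails. We repeat this on a smaller scale for each further level.

**Corollary 3.10†.** *Let $B$ have $M$ faces, and let $C$ be a circuit over an admissible set $\mathcal A$. Then $W(C)\ge M$ in each of the following cases.*

1. *$C$ has activation depth at most $r$ and decides $F_r=\min\circ B_r$, where $t=2$.*
2. *$\mathcal A$ is bounded, $C$ is layered, and $C$ decides $B$.*

We apply the second case to
$$G_N(z,u)=z+\sum_{1\le i<j\le N}|u_i-u_j|.$$

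**Theorem 3.11†.** *Let $\mathcal A$ be admissible and bounded.*

- *(i) $G_N$ is decided by tail-symmetric circuits over $\mathcal A$ of size $O(N^2)$ and constant depth. Hence one layer of an inner C-GNN decides it at the centre of a star.*
- *(ii) Every layered circuit over $\mathcal A$ of depth $\Delta$ that decides $G_N$ has size at least $(N!)^{1/(\Delta+1)}$.*
- *(iii) Every family of functions of $N$ inputs that is decided in $\mathrm{FAC}^0_{\mathbb R}[\{\mathrm{sign}\}]$ is decided by layered circuits over $\{\mathrm{sign}\}$ of constant depth and size $2^{O(N\log N)}$.*

*Proof idea.* The function $G_N$ has one face for each ordering of the $u_i$. For (iii), we test all feasible outcomes of the sign gates in parallel.

**Theorem 3.12†.** *Let $\sigma\in\mathcal A\subseteq\{\mathrm{sigmoid},\tanh\}$. The following hold for layered circuits over $\mathcal A$ of any size and depth.*

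- *(i) No such circuit decides $x-y\,\sigma(z)$.*
- *(ii) If such a circuit computes $f(x,y)$, and $f(x,\sigma(x))=0$ on an open interval, then $f=0$. Hence the conditions $f>0$ and $y>\sigma(x)$ differ on every open set that meets the graph of $\sigma$.*

*Proof idea.* Part (i) uses saturation and the transcendence of $\sigma$. Part (ii) involves neither large inputs nor a margin. There we use Ax's theorem to show, layer by layer, that restriction to the graph of $\sigma$ is injective.

### 3.4 Computing shortest paths

Give the edges of the complete graph on $\{1,\dots,n\}$ nonnegative real weights $x$. Let $\mathrm{dist}_k(x)$ be the least weight of a path from $1$ to $n$ with at most $k$ edges. Put $D_k(x,\theta)=\mathrm{dist}_k(x)-\theta$.

**Theorem 3.13†.** *Fix an admissible set $\mathcal A$, an integer $r\ge1$, a number $\varepsilon>0$, and any sufficiently large constant $\Delta$. Consider circuits over $\mathcal A$ of depth at most $\Delta$, and let $1\le k\le n^{1-\varepsilon}$.*

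- *(i) At activation depth at most $r$, the least size needed to decide $D_k$ is $n^{\Theta(k^{1/r})}$. The same holds for approximating $\mathrm{dist}_k$ within any fixed positive additive error.*
- *(ii) If $\mathcal A$ is bounded, the least size of a layered circuit deciding $D_k$ is $n^{\Theta(k)}$.*
- *(iii) Without a bound on the number of edges, the size in (i) lies between $2^{\Omega(n^{1/r})}$ and $2^{O(n^{1/r}\log n)}$.*

*The implied constants depend only on $\mathcal A,r,\varepsilon,\Delta$.*

*Proof idea.* A chain of $b$ bundles of $m$ parallel edges gives a block function with $m^b$ faces. Substituting the chain into itself realizes $F_r$ as a distance. For the upper bound, one activation layer approximates a minimum of arbitrarily many numbers.

*Remark 3.14†.* For nonempty $\mathcal A\subseteq\{\mathrm{ReLU},\mathrm{sign}\}$, the lower bounds in (i) and (iii) also hold for exact computation of the distance with weights in $[0,1]$.

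## 4 Conclusion

Outer C-GNNs can always be simulated in function-layer form, so the limits of that form are limits of the networks. The form is harmless for ReLU and its relatives. For the standard bounded activations it costs exponential size or makes simulation impossible.

Three cases remain open. We have no general upper bound like Theorem 3.11(iii) for truncated ReLU. A logarithmic gap remains in the exponent in Theorem 3.13(iii). Finally, our method fails if sign and sigmoid are both available, because a sign gate can read the negligible terms that we discard.

## A Appendix

### A.1 Proofs of Section 3.3

We use three rules, in which $q,q'$ are polynomials in $T$ and $\sigma\in\mathcal A$.

- **(R1)** If $w\approx q$ and $w'\approx q'$, then $w+w'\approx q+q'$ and $ww'\approx qq'$.
- **(R2)** If $w\approx a$ for a constant $a$, then $\sigma(w)\approx\sigma(a)$.
- **(R3)** If $w\approx q$ and $q$ is nonconstant, then $\sigma(w)\approx\sigma_\pm(q)$, where $\pm$ is the sign of the leading coefficient of $q$.

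In case (b) these are immediate. In case (a), (R1) holds because a polynomial times a negligible function is negligible, and (R2) follows from the local Lipschitz condition. For (R3), $|w|$ grows at least linearly, so $\sigma(w)-\sigma_\pm(w)$ is negligible. Then (R1) gives $\sigma_\pm(w)\approx\sigma_\pm(q)$.

**Proof of Lemma 3.9.** For a vector $y$, let $Ey$ have $y_i$ in the $z$-coordinate of block $i$ and zeros elsewhere. The map $B_1$ is positively homogeneous, and
$$B_1(v+Ey)=y\quad\text{whenever }B_1(v)=0.\tag{2}$$

We will choose points $v_1,\dots,v_r$ with $B_1(v_j)=0$ and put
$$X_0(T,\eta)=T^{r+1}\eta,\qquad X_j(T,\eta)=X_{j-1}(T,\,v_j+T^{-1}E\eta).$$
The argument $\eta$ of $X_j$ has $t(p+1)^{r-j}$ coordinates. Explicitly,
$$X_j(T,\eta)=\sum_{i=1}^{j}T^{r+2-i}E^{i-1}v_i+T^{r+1-j}E^j\eta.$$
So $X_j$ is polynomial, is affine in $\eta$, and vanishes at $T=0$. Let $X=X_r$. Applying (2) and homogeneity $r$ times gives property 1.

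Along with the $v_j$, we replace the activation gates level by level with tails or constants. Each gate $g$ of a level already treated then computes a polynomial $P_g$ in the inputs. Its degree is at most the formal degree of $g$.

Suppose the levels below $j$ have been treated. For an activation gate $g$ of level $j$, with function $\sigma$, let $q_g$ be the polynomial at its predecessor. The coefficient of $T^0$ in $q_g(X_{j-1}(T,\eta))$ is the constant $q_g(0)$. There are therefore two cases.

- The polynomial $q_g(X_{j-1}(T,\eta))$ is a constant $a_g$. We replace $g$ by $\sigma(a_g)$.
- Its leading term in $T$ is $c_g(\eta)T^{e_g}$, with $e_g\ge1$ and $c_g\ne0$.

The product of the $c_g$ over the gates of the second kind has degree at most $W(C)<M$. By Lemma 3.8 we can choose $v_j$ with $B_1(v_j)=0$ and all $c_g(v_j)\ne0$. We replace the function of each such gate by $\sigma_+$ or $\sigma_-$, according to the sign of $c_g(v_j)$.

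After $r$ steps, put $Q_g=P_g\circ X$. Property 3 holds because bounded functions have constant tails.

For property 2, fix $\eta$. For each $j$ we have $X(T,\eta)=X_{j-1}(T,v_j+O(1/T))$. At an activation gate of level $j$, the polynomial $q_g(X(T,\eta))$ is therefore $a_g$ in the first case, and $c_g(v_j)T^{e_g}+O(T^{e_g-1})$ in the second. Induction over the gates, using (R1)–(R3), gives $g(X(T,\eta))\approx Q_g(T,\eta)$. ∎

**Proof of Corollary 3.10.** Suppose $W(C)<M$.

*Case 1.* Lemma 3.9 gives $F_r(X(T,\eta))=T\min(\eta_1,\eta_2)$ and $C(X(T,\eta))\approx Q(T,\eta)$ for a polynomial $Q$. Since $C$ decides $F_r$, we have $Q\neq0$. Its leading coefficient $c(\eta)$ in $T$ satisfies $c\ge0$ where $\min\eta>0$, and $c\le0$ where $\min\eta<0$.

This is impossible, as in Minsky and Papert's theorem on intersections of halfspaces [10]. Both regions are cones, so the top homogeneous part $c_d$ of $c$ satisfies the same inequalities. Compare $\eta$ with $-\eta$. If $d$ is even, $c_d$ vanishes on the open positive quadrant. If $d$ is odd, it vanishes on $\{\eta_1<0<\eta_2\}$. Either way $c_d=0$, a contradiction.

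*Case 2.* Suppose first that $C$ has an activation gate. Apply Lemma 3.9 with $r=t=1$. Each activation gate of level one is $\approx$ a constant independent of $\eta$. Every input–output path meets such a gate, so by (R1) and (R2) the output is also $\approx$ a constant independent of $\eta$. But $B(X(T,\pm1))=\pm T$, so $C$ does not decide $B$.

Otherwise $C$ computes a nonzero polynomial $P$ of degree $d<M$. By Lemma 3.8, choose $v$ with $B(v)=0$ at which the top homogeneous part $P_d$ is nonzero. Let $e$ be the unit vector in the $z$-direction. For large $T$, both values $P(T^2v\pm Te)$ have the sign of $P_d(v)$, while $B(T^2v\pm Te)=\pm T$. This is again a contradiction. ∎

**Lemma A.1.** *Over an admissible set $\mathcal A$, some circuit of activation depth one computes a bounded function $H$ such that $H(T)-1$ and $H(-T)$ are negligible. If $\mathcal A$ is bounded, the circuit is layered.*

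*Proof.* Choose $\sigma$ such that $\sigma_+-\sigma_-$ is nonzero, of degree $d$ and with leading coefficient $a$. Let $H$ be the $d$-th forward difference of $\sigma-\sigma_-$, divided by $d!\,a$. It has the required tails and is locally bounded, so it is bounded. For bounded $\sigma$ we have $d=0$, and $H$ is an affine function of $\sigma$. ∎

**Proof of Theorem 3.11.** (i) The function $yH(y)-\max(y,0)$ is bounded. Hence $yH(\lambda y)=\max(y,0)+O(1/\lambda)$, uniformly in $y$. If $\lambda$ is a large enough multiple of $N^2$, then
$$z+\sum_{i\ne j}(u_i-u_j)\,H\bigl(\lambda(u_i-u_j)\bigr)$$
is within $1/2$ of $G_N$. This expression is symmetric in $u$, and twice it decides $G_N$.

(ii) On the cone $u_{\pi(1)}<\dots<u_{\pi(N)}$, the sum in $G_N$ equals $\sum_i(2i-N-1)u_{\pi(i)}$. These $N!$ linear forms are distinct. Apply Corollary 3.10(2) and (1), with $\kappa=1$.

(iii) Warren's theorem [14] says that $s\ge N$ real polynomials of degree at most $d$ in $N$ variables realize at most $(4eds/N)^N$ vectors of nonzero signs. Subtracting a small positive constant from each polynomial gives the same bound for our $0/1$-valued sign.

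Append a sign gate to the output of the given circuit. Call the tuple of values of all sign gates on some input a *pattern*. Once the values on lower levels are fixed, the arguments on the next level are polynomially many polynomials of polynomial degree. There are constantly many levels, so there are $2^{O(N\log N)}$ patterns.

For each pattern $\alpha$ and each sign gate $g$, compute the argument of $g$ with the earlier sign gates replaced by their values in $\alpha$. Apply one layer of sign gates to all these polynomials. For each $\alpha$, a product of the resulting bits and their complements tests whether all of them agree with $\alpha$. By induction over the gates, exactly the true pattern passes. Sum these tests over the accepting patterns, double the sum, and subtract one. ∎

**Proof of Theorem 3.12.** (i) Consider the nonzero polynomials $q(x,y,z)$ that feed the first activation layer. If there is no such layer, consider the output polynomial, which we may assume nonzero. Let $q^*$ be the part of $q$ of highest degree $d$ in $(x,y)$. Then $q^*(x,1,z)\ne0$. Since $\sigma$ is transcendental, there is an $a$ with $q^*(\sigma(a),1,a)\ne0$ for all these $q$.

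For $\eta=\pm1$, take the input
$$(x,y,z)=(T^2\sigma(a)+T\eta,\;T^2,\;a).$$
The target has value $T\eta$. If $d=0$, then $q$ has a constant value independent of $\eta$. Otherwise $q=q^*(\sigma(a),1,a)T^{2d}+O(T^{2d-1})$.

Without activation gates, the two outputs thus eventually have the same sign. With activation gates, (R1)–(R3) show that they have the same limit. In neither case does the circuit decide the target.

(ii) We use the following case of Ax's theorem [1]. Let $h_1,\dots,h_q$, with $q\ge1$, be real-analytic functions on $\mathbb R$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(h_1,\dots,h_q,e^{h_1},\dots,e^{h_q})$ has transcendence degree at least $q+1$ over $\mathbb R$.

Write $S(x)=1/(1+e^{-x})$, so that $\tanh x=2S(2x)-1$. Let $\mathcal E$ be the least $\mathbb R$-algebra of functions on $\mathbb R$ that contains $x$ and is closed under $h\mapsto S(h)$.

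*Claim.* If $h_1,\dots,h_l\in\mathcal E$ are linearly independent over $\mathbb Q$ modulo constants, then $e^{h_1},\dots,e^{h_l}$ are algebraically independent over $\mathbb R$.

To prove this for $l\geq 1$, fix expressions for the $h_j$. Let $t_1,\dots,t_m$ list the $h_j$ and all arguments of $S$ in these expressions. Every $t_i$ lies in $K=\mathbb R(x,e^{t_1},\dots,e^{t_m})$. Extend $h_1,\dots,h_l$ by members of the list to a basis $h_1,\dots,h_q$ of its $\mathbb Q$-span modulo constants.

A positive integer power of each $e^{t_i}$ is a constant times a Laurent monomial in the $e^{h_j}$. So $K$ is algebraic over $\mathbb R(x,e^{h_1},\dots,e^{h_q})$. By Ax's theorem $K$ has transcendence degree at least $q+1$. These $q+1$ generators are therefore algebraically independent, which proves the claim.

Now let $R_0=\mathbb R[x,y]$, and let $R_{d+1}$ be the unital $\mathbb R$-algebra generated by $\{S(g):g\in R_d\}$. A layered circuit with $d$ activation layers computes an element of $R_d$. We show by induction that the restriction $\rho f=f(x,\sigma(x))\in\mathcal E$ is injective on $R_d$. For $d=0$ this is the transcendence of $\sigma$.

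Let $f\in R_{d+1}$ be a polynomial in $S(g_1),\dots,S(g_m)$, with $g_i\in R_d$. The $g_i$ generate a free abelian subgroup of $R_d/\mathbb R$. Let $h_1,\dots,h_l\in R_d$ represent a basis. Each $g_i$ is a constant plus an integer combination of the $h_j$, so
$$f=\frac{U(e^{h_1},\dots,e^{h_l})}{V(e^{h_1},\dots,e^{h_l})}$$
for Laurent polynomials $U,V$, with $V$ positive on the positive orthant.

By induction, the $\rho h_j$ are linearly independent over $\mathbb Q$ modulo constants. If $\rho f=0$, the claim gives $U=0$, and so $f=0$. This completes the induction.

The function $\rho f$ is analytic, so it vanishes everywhere if it vanishes on an open interval. Finally, suppose that $f>0$ and $y>\sigma(x)$ agree on an open set meeting the graph. By continuity, $f$ vanishes on an arc of the graph. Then $f=0$, although $f$ is positive just above that arc. ∎

### A.2 Proofs of Section 3.4

**Lemma A.2.** *Let $\mathcal A$ be admissible and $\delta>0$. The minimum of $J$ real numbers is approximated within $\delta$, on all of $\mathbb R^J$, by a circuit of size $O(J^2)$, constant depth and activation depth one. Only its constants depend on $\delta$.*

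*Proof.* For $\lambda\ge1$ put
$$\tau=\lambda\Bigl(1+\sum_jy_j^2\Bigr),\qquad a_i=\prod_jH\bigl(\tau^2(y_j-y_i)+\tau\bigr),\qquad w_i=a_i\prod_{j<i}(1-a_j),$$
and output $\sum_iw_iy_i$. Let $\mu=\min_jy_j$. The implied constants below depend only on $H$ and $J$. All $a_i$ and $w_i$ are $O(1)$, and $|y_i|\le\tau$.

If $y_i=\mu$, every argument in $a_i$ is at least $\tau$, so $a_i=1+O(\tau^{-2})$. Hence
$$\sum_iw_i=1-\prod_i(1-a_i)=1+O(\tau^{-2}).$$
If $y_i>\mu+2/\tau$, some argument in $a_i$ is at most $-\tau$, so $w_i=O(\tau^{-2})$. Thus $w_i(y_i-\mu)=O(1/\tau)$ for every $i$. The output is $\mu+O(1/\tau)=\mu+O(1/\lambda)$, and we choose $\lambda$ large. ∎

**Proof of Theorem 3.13.** By scaling the weights, all fixed positive additive errors are equivalent. An approximation within $1/2$ decides $D_k$ with no further activation gates. It therefore suffices to prove upper bounds for approximation and lower bounds for decision.

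*Upper bounds.* Let $b=\lceil k^{1/r}\rceil$. In round $i\le r$, compute the $j$-hop distances between all pairs of vertices, for all $j\le\min(k,b^i)$. To do so, write $j$ as a sum of at most $b$ positive integers, each at most $b^{i-1}$. The $j$-hop distance is then a minimum, over at most $n^{b-1}$ sequences of intermediate vertices, of sums of distances already computed.

Use Lemma A.2 for each minimum. A round multiplies the previous error by at most $b$ and adds $\delta$, so a small $\delta$ suffices. The size is $n^{O(b)}$, the depth is $O(r)$ and the activation depth is at most $r$. This gives the upper bound in (i), and with $k=n-1$ the one in (iii).

For (ii), output
$$2-4\sum_PH\bigl(\lambda(\theta-x(P))\bigr)^2,$$
where $P$ ranges over the at most $n^k$ permitted paths and $x(P)$ is the weight of $P$. For large $\lambda$, the sum is at most $1/4$ if $D_k\ge1$, and at least $3/4$ if $D_k\le-1$. The circuit is layered by Lemma A.1.

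*Lower bounds.* Let $b,m$ be positive integers with
$$2(b+1)^r\le k,\qquad 5(mb+1)^r\le n.\tag{3}$$
The block function
$$B(z,u)=z+\sum_{i=1}^b\min_{j\le m}u_{ij}$$
has $m^b$ faces. For nonnegative weights, it is the distance across a chain consisting of one edge followed by $b$ bundles of $m$ parallel edges.

Start with two parallel edges between the terminals. Replace every edge by this chain, and do so $r$ times in all. The resulting multigraph has $2(mb+1)^r$ edges, and its terminal distance is $F_r$ for nonnegative weights. Every simple path between the terminals has $h=(b+1)^r$ edges. For all real $y$ and $\lambda$,
$$F_r(y+\lambda\mathbf 1)=F_r(y)+h\lambda.$$

Subdivide every edge once. By (3), this gives a simple graph with at most $n$ vertices, whose terminal paths have $2h\le k$ edges. Embed it in the complete graph with terminals $1$ and $n$.

Given an arbitrary real vector $y$, put $\lambda=1+\sum_ey_e^2$. Give the two halves of edge $e$ the weights $y_e+\lambda\ge0$ and $0$. Give every other edge of the complete graph the sum of all these weights, so that it cannot shorten the distance. With $\theta=h\lambda$ we obtain
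$$D_k(x,\theta)=F_r(y).$$

This reduction has constant depth, $O(n^2)$ gates and no activations. A circuit for $D_k$ has size $s\ge\binom n2$, so the combined circuit has size $O(s)$. Corollary 3.10(1) and (1) give
$$O(s)^{\Delta+O(1)}\ge m^b.\tag{4}$$

For (i) with $k\ge2\cdot4^r$, take
$$b=\lfloor(k/2)^{1/r}\rfloor-1,\qquad m=\lfloor(n/(3k))^{1/r}\rfloor.$$
For large $n$, condition (3) holds because $mb+1\le m(b+1)$. Moreover $b=\Omega(k^{1/r})$ and $m=n^{\Omega(1)}$, so (4) gives $s\ge n^{\Omega(k^{1/r})}$. For smaller $k$, the number of inputs already gives this bound.

For (iii), take $k=n-1$, $m=2$ and $b=\lfloor((n/5)^{1/r}-1)/2\rfloor$.

For (ii), take the parameters from (i) with $r=1$, and start from a single edge between the terminals. The reduction now yields a circuit deciding $B$. It only adds arithmetic gates in front of the inputs, so a layered circuit stays layered. Corollary 3.10(2) gives (4), and hence $s\ge n^{\Omega(k)}$. ∎

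**Proof of Remark 3.14.** Let $C$ compute the distance exactly for weights in $[0,1]$. For arbitrary nonnegative $x$, put $\rho=1+\sum_ex_e$. For each gate $g$, of formal degree $d_g$, we compute $\hat g=\rho^{d_g}g(x/\rho)$.

Inputs, constants, products and ReLU gates are unchanged. At an addition gate $g$, multiply each summand $\hat h$ by $\rho^{d_g-d_h}$. At a sign gate $g$ with predecessor $h$, use $\rho^{d_g}\,\mathrm{sign}(\hat h)$. All required powers of $\rho$ take $O(W(C))$ gates and constant depth. By (1) the size grows polynomially, and the activation depth is unchanged.

If the output has formal degree $d\ge1$, then
$$\hat C-\rho^{d-1}\theta=\rho^{d-1}D_k(x,\theta).$$
Since $\rho\ge1$, this circuit decides $D_k$, and Theorem 3.13 applies. ∎
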